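# Undecidability of exact four-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic linear program models a sequence of linear decisions taken while random data are revealed. Solving such programs exactly is known to be ♯P-hard. We show that with continuous distributions it is in general impossible. There is a single four-stage program, with an expected value function $Q$ of one variable, for which no algorithm decides whether $Q(x)\le r$ for given rationals $x$ and $r$. The program has rational data, bounded continuous variables, and fixed and relatively complete recourse. Its only random parameters are independent right-hand sides, uniform on $[0,1]$. Recognizing an optimal first-stage decision is undecidable under the same restrictions. With two stages such programs can be solved exactly, and an exact algorithm for three stages would decide equality of Kontsevich–Zagier periods. The results concern exact solution: the values of our programs can be approximated to any prescribed accuracy.

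## 1 Introduction

Stochastic programming deals with decisions that must be taken before all their data are known; see [5] for an introduction. We study the linear problem with $S$ stages,

$$\min\{c_1^Tx_1+Q_2(x_1)\mid W_1x_1=h_1,\ 0\le x_1\le u_1\},\tag{1}$$

where $Q_{S+1}=0$ and, for $t=2,\dots,S$,

$$Q_t(x_{t-1})=E\big[\min\{\mathbf c_t^Tx_t+Q_{t+1}(x_t)\mid W_tx_t=\mathbf h_t-\mathbf T_tx_{t-1},\ 0\le x_t\le u_t\}\big].$$

Bold symbols may be random, and all other data are rational. The variables are continuous and bounded, and the problem is convex. We write $Q$ for $Q_2$ and call it the *expected value function*.

We call (1) *plain* if it satisfies three conditions:

- The costs and all matrices are deterministic.
- The entries of the right-hand sides are independent, each being a rational constant or uniform on $[0,1]$.
- Every stage is feasible, whatever has been decided and observed so far.

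Dyer and Stougie [9] set out to show that stochastic programs are harder than the familiar problems of combinatorial optimization, and proved two-stage problems ♯P-hard. Hanasusanto, Kuhn and Wiesemann [11] corrected and strengthened the argument for uniform distributions. Buchheim [6] proved strong ♯P-hardness, and ♯P-hardness with a single random variable. The PSPACE-hardness result of [9] concerns a different model, with arbitrarily many stages and distributions that depend on the decisions.

For finitely supported distributions, (1) is a large linear program, so an exact algorithm exists. For continuous distributions there is no such fallback. Dyer and Stougie point out, citing Lawrence [15], that exact computation might then lie outside PSPACE, and they confine their multi-stage analysis to discrete distributions. This leaves open whether the continuous problem can be solved exactly at all.

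We show that it cannot. In Section 5 we construct one plain four-stage program for which comparing $Q(x)$ with a rational number is *undecidable*. More precisely, the problem is $\Pi_1$-complete, that is, many-one equivalent to the complement of the halting problem. It is also undecidable whether a given first-stage decision of a plain four-stage program is optimal. If the randomness is moved to the matrices $\mathbf T_t$, no algorithm can even locate an optimal decision in $[0,1]$ with error less than $1/2$.

We also examine fewer stages. In Section 2 we show that two-stage problems with independent uniform parameters are decidable. In Section 4 we show that an exact algorithm for plain three-stage problems would solve the open problem of deciding equality of periods [14].

Undecidability in optimization usually comes from unbounded integer variables [12] or from an unbounded horizon [16]. Here there are neither, and the integers enter as Fourier frequencies. In Section 3 we show that, up to a convex quadratic term, expectations can perform integrations and minimizations can solve nonsingular systems of equations. Working backwards through a four-stage program, we obtain in turn polynomials, algebraic functions, elliptic integrals and Jacobi's theta function. The outermost expectation integrates a product of theta functions. This produces a weighted count of the integer solutions of a system of quadratic equations.

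That counting device is the starting point of the circle method [24]. The transfer of undecidability from arithmetic to analysis goes back to Scarpellini [21], Richardson [19] and Adler [1]; see also Denef and Lipshitz [7]. Those results use oscillating functions on unbounded domains, or differential and integral equations. Our contribution is to obtain undecidability from convex piecewise linear functions, using only averages and minima over boxes.

## 2 Decidability of two-stage decision problems

Throughout, *semialgebraic* means definable by a Boolean combination of polynomial inequalities with rational coefficients. By Tarski's theorem, quantifiers over such conditions can be eliminated effectively [2]. The following result combines this with the usual decomposition of the second stage by optimal bases.

**Theorem 2.1** *Let $S=2$, and let the entries of $\mathbf c_2,\mathbf T_2,\mathbf h_2$ be independent, each a rational constant or uniform on an interval with rational endpoints. Then the graph of $Q$, over the set where $Q$ is finite, is semialgebraic, and a description of it can be computed. In particular, the optimal value can be compared exactly with any rational number, and optimality of a rational first-stage decision is decidable.*

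PROOF. Collect the random entries in $\xi\in\mathbb R^d$. Call a function of $(x,\xi)$ *simple* if it is a finite sum of terms $p\cdot 1_C$ of the following kind. The function $p$ is a polynomial in $\xi$, the condition $C$ is a conjunction of strict or weak inequalities affine in $\xi$, and all coefficients are semialgebraic functions of $x$. Simple functions are closed under sums, differences and products.

Add slack variables for the upper bounds. For a fixed basis of the resulting constant matrix, primal and dual feasibility together form a condition $C$ as above, and the objective value is a polynomial in $(x,\xi)$. A feasible second stage has such a basis. Selecting the first one in a fixed order shows that the indicator of feasibility is simple. So is the optimal value, if we set it to zero in the infeasible case.

Now integrate a term $p\cdot1_C$ over the range of $\xi_d$. Partition the $x$-space by the signs of the coefficients of $\xi_d$ in $C$. Each inequality then bounds $\xi_d$ from one side or does not involve it. Split further according to the first largest lower bound, the first smallest upper bound, and whether the former is below the latter. In each case the integral is zero or a difference of two values of a polynomial antiderivative. It is therefore simple.

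After $d$ steps we have the probability of feasibility, and the expected cost where this probability is 1, as semialgebraic functions of $x$. Every step is effective, and Tarski's theorem gives the remaining claims. □

## 3 Expressive power of expected value functions

### 3.1 Two hierarchies of functions

A *box* is a product of nondegenerate compact intervals with rational endpoints. We write $|z|$ for the Euclidean norm and $t^+=\max\{t,0\}$.

**Definition 3.1** *The class $\mathcal V_0$ consists of the functions $\ell_0+\ell_1^++\dots+\ell_m^+$, where the $\ell_i$ are rational affine functions in any number of variables. For $k\ge1$,*

- *$\mathcal E_k$ consists of the functions $z\mapsto E[v(z,\boldsymbol\xi)]$, with $v\in\mathcal V_{k-1}$ and $\boldsymbol\xi$ uniform on a unit cube;*
- *$\mathcal V_k$ consists of the functions $z\mapsto\min_{y\in Y}Q(z,y)$, with $Q\in\mathcal E_k$ and $Y$ a box.*

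The vectors $\boldsymbol\xi$ and $y$ may be empty, so $\mathcal V_0\subset\mathcal E_1\subset\mathcal V_1\subset\mathcal E_2\subset\cdots$. All these functions are finite and convex. By induction, each class is closed under rational affine substitution, multiplication by nonnegative rationals, and addition. For addition one uses disjoint copies of the auxiliary variables. For $k\ge1$, the class $\mathcal V_k$ is also closed under partial minimization over a box.

A function is *represented* in a class on a set if it agrees on that set with a member of the class. For scalar $\boldsymbol\xi$ we have $E(t-\boldsymbol\xi)^+=t^2/2$ on $[0,1]$. A convex rational quadratic is an affine function plus a nonnegative rational combination of squares of rational linear forms. By rescaling, it is therefore represented in $\mathcal E_1$ on any bounded set. We use this fact freely.

**Lemma 3.1** *Every $Q\in\mathcal E_k$ in one variable is, on $[0,1]$, the expected value function of a plain $(k+1)$-stage program, which can be computed from an expression for $Q$. For rational $x$, the value $Q(x)$ can be computed to any prescribed accuracy.*

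PROOF. After rescaling the boxes to unit cubes,

$$Q(x)=E_{\boldsymbol\xi^1}\min_{y^1}E_{\boldsymbol\xi^2}\cdots\min_{y^{k-1}}E_{\boldsymbol\xi^k}\Big[\ell_0+\sum_{i=1}^m\ell_i^+\Big],$$

with each $\ell_i$ affine in all the variables shown. Stage 1 has the variable $x$. Stage $t+1$ contains a copy of the variables of stage $t$, and a vector that is set equal to $\boldsymbol\xi^t$, both enforced by equations. For $t<k$ it also contains the decision $y^t$.

The last stage has further variables $p_i,p_i'\ge0$, with sufficiently large upper bounds, and equations $p_i-p_i'=\ell_i$ for $0\le i\le m$. Its cost is $p_0-p_0'+\sum_{i\ge1}p_i$, and all earlier costs are zero. This is the required program.

The bracketed function has a known Lipschitz constant. Replacing every cube by a fine grid therefore changes $Q(x)$ by a known, arbitrarily small amount. □

The second hierarchy consists of germs of real analytic functions. Base points are arbitrary real points, and no convexity is assumed.

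**Definition 3.2** *A* family *is a set $\mathcal R$ of germs that contains all germs of rational polynomials and is closed under sums, products, partial derivatives and rational affine substitutions.*

*A germ at $a$ belongs to $\operatorname{Imp}\mathcal R$ if it is a component of an analytic map germ $y(x)$ satisfying a square system $H(x,y(x))=0$. Here the components of $H$ are germs in $\mathcal R$ at $(a,y(a))$, and the Jacobian $H_y$ is invertible at that point.*

*A germ at $a$ belongs to $\operatorname{Int}\mathcal R$ if it has the form $\int_{[0,1]^d}g(x,s)\,ds$. Here $g$ is analytic near $\{a\}\times[0,1]^d$, and its germs at all points of this set lie in $\mathcal R$.*

Definitions by nonsingular systems are familiar from model theory [26], as is the following closure argument.

**Lemma 3.2** *If $\mathcal R$ is a family, then $\operatorname{Imp}\mathcal R$ and $\operatorname{Int}\mathcal R$ are families containing $\mathcal R$. Moreover, $\operatorname{Imp}\mathcal R$ is closed under composition, reciprocals of nonvanishing germs, and solution of nonsingular systems.*

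PROOF. For $\operatorname{Int}\mathcal R$, use Fubini's theorem and differentiation under the integral sign.

The equation $y-f(x)=0$ shows that $\mathcal R\subset\operatorname{Imp}\mathcal R$. To define a composition, list the systems for the inner functions, followed by the system for the outer function with the appropriate unknowns as its arguments. The Jacobian is block triangular with invertible diagonal blocks. Sums, products and affine substitutions are compositions with polynomials, and reciprocals come from $xy-1=0$. For a partial derivative, add unknowns $y'$ and the equations $H_{x_i}+H_yy'=0$.

Finally, let $G(x,w(x))=0$, where $G$ has components in $\operatorname{Imp}\mathcal R$ and $G_w$ is invertible. Write $G=Py(x,w)$, where $P$ selects coordinates and $y$ solves a nonsingular system $H(x,w,y)=0$ over $\mathcal R$. The system $H=0$, $Py=0$ in the unknowns $(y,w)$ is nonsingular, because the Schur complement of $H_y$ in its Jacobian is $-PH_y^{-1}H_w=G_w$. □

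Let $\mathcal P$ be the family of rational polynomials, and put

$$\mathcal A_1=\operatorname{Imp}\mathcal P,\qquad \mathcal A_{k+1}=\operatorname{Imp}(\operatorname{Int}\mathcal A_k).$$

A function has *level $k$* if all its germs lie in $\mathcal A_k$. The rest of this section proves the following link between the two hierarchies.

**Theorem 3.1** *If $F$ has level $k$ on a neighbourhood of a box $B$, then for some rational $M\ge0$ the function $F(z)+M|z|^2$ is represented in $\mathcal V_k$ on $B$.*

### 3.2 Local representation

Adding a large quadratic would move the minimizers on which the construction depends. The induction therefore needs a sharper statement. We say that a class *captures* a family $\mathcal R$ if every germ in $\mathcal R$ with positive definite Hessian at its base point is represented in the class near that point.

**Lemma 3.3** *$\mathcal E_1$ captures $\mathcal P$.*

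PROOF. Repeated integration gives, for $n\ge3$,

$$n!\,E(t-\boldsymbol\xi_1-\dots-\boldsymbol\xi_{n-1})^+=\sum_{j=0}^{n-1}(-1)^j\binom{n-1}{j}\big((t-j)^+\big)^n .$$

This equals $t^n$ on $(0,1)$ and $t^n-(n-1)(t-1)^n$ on $(1,2)$. After translation, we can thus represent near $0$ a polynomial of degree $n$ with either sign of the leading coefficient. By induction on the degree, for every rational polynomial $p(t)$ there is a rational $c$ such that $p(t)+ct^2$ is represented near $0$.

By polarization, a monomial $z^\alpha$ of degree $n\ge3$ is a rational combination of $n$th powers of rational linear forms. Hence $\pm z^\alpha+c|z|^2$ is represented near $0$ for large rational $c$. Substituting $z/\varepsilon$ and multiplying by $\varepsilon^n$ replaces $c$ by $c\varepsilon^{n-2}$. Consequently $\pm z^\alpha+\delta|z|^2$ is represented near $0$ for *every* rational $\delta>0$.

Let $p$ be a rational polynomial with $\nabla^2p(a)\succ0$. For rational $b$ write $p(b+z)=p_b(z)+\sum_\alpha c_\alpha(b)z^\alpha$, where $p_b$ collects the terms of degree at most two. Then

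$$p(b+z)=\Big(p_b(z)-\delta\sum_\alpha|c_\alpha(b)|\,|z|^2\Big)+\sum_\alpha|c_\alpha(b)|\big(\pm z^\alpha+\delta|z|^2\big),$$

with the sign of $c_\alpha(b)$ in each summand. Fix $\delta$ so small that the first bracket is convex for all $b$ near $a$. The finitely many functions $\pm z^\alpha+\delta|z|^2$ are represented on a common neighbourhood of $0$, which does not depend on $b$. Choose $b$ so close to $a$ that $a-b$ is interior to this neighbourhood. □

The next proof turns a saddle point into a minimum by penalizing the gradient of a Lagrangian. This idea comes from the exact augmented Lagrangians of Di Pillo and Grippo [8].

**Lemma 3.4** *If $\mathcal E_k$ captures $\mathcal R$, then $\mathcal V_k$ captures $\operatorname{Imp}\mathcal R$.*

PROOF. Let $g(x)=y_1(x)$, with $H(x,y(x))=0$ as in Definition 3.2, and suppose that $\nabla^2g(a)\succ0$. Put $w=(y,\lambda)$ and

$$L(x,w)=y_1+\lambda^TH(x,y),\qquad F=L+M|\nabla_wL|^2,$$

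where $M$ is a positive integer. Then $F\in\mathcal R$.

Since $H_y$ is invertible, the equation $\nabla_yL=0$ determines an analytic multiplier $\lambda(x)$. Along $w(x)=(y(x),\lambda(x))$ we have $\nabla_wL=0$, and hence

$$F(x,w(x))=g(x),\qquad \nabla_wF(x,w(x))=0.\tag{2}$$

At the base point, the symmetric matrix

$$L_{ww}=\begin{pmatrix}L_{yy}&H_y^T\\H_y&0\end{pmatrix}$$

is invertible. Thus $F_{ww}=L_{ww}+2ML_{ww}^2\succ0$ for large $M$. Differentiating (2) gives $F_{xx}-F_{xw}F_{ww}^{-1}F_{wx}=\nabla^2g(a)\succ0$, so the whole Hessian of $F$ is positive definite there.

By hypothesis, $F$ agrees near $(a,w(a))$ with some $Q\in\mathcal E_k$. Let $Y$ be a box with $w(a)$ in its interior. For $x$ near $a$, the point $w(x)\in Y$ is stationary for the convex function $Q(x,\cdot)$. Therefore $\min_{w\in Y}Q(x,w)=g(x)$. □

**Lemma 3.5** *If $\mathcal V_k$ captures $\mathcal R$, then $\mathcal E_{k+1}$ captures $\operatorname{Int}\mathcal R$.*

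PROOF. Let $f(x)=\int_{[0,1]^d}g(x,s)\,ds$, with $\nabla^2f(a)\succeq\delta I$ and $\delta>0$. For each $s_0$ in the cube, choose a rational symmetric matrix $A$ such that

$$0\prec g_{xx}(a,s)-A\prec\delta I\tag{3}$$

for all $s$ near $s_0$. For a large integer $M$, the function $g(x,s)-\frac12x^TAx+M|s|^2$ has positive definite Hessian at $(a,s_0)$. It is therefore represented in $\mathcal V_k$ near that point.

By compactness, we can divide the cube into $n^d$ equal subcubes $B_i=b_i+[0,1/n]^d$ and find $A_i$, $M_i$ and $v_i\in\mathcal V_k$ with two properties. First, (3) holds on $B_i$ with $A=A_i$. Second, for $s\in B_i$ and $x$ near $a$,

$$v_i(x,s)=g(x,s)-\tfrac12x^TA_ix+M_i|s|^2.$$

It follows that, near $a$,

$$E\Big[n^{-d}\sum_iv_i(x,b_i+\boldsymbol\xi/n)\Big]=f(x)-\tfrac12x^T\bar Ax+r,$$

where $\bar A=n^{-d}\sum_iA_i$ and $r$ is rational. Averaging (3) gives $\bar A\succ\nabla^2f(a)-\delta I\succeq0$. We may therefore add $\frac12x^T\bar Ax-r$, and this represents $f$. □

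### 3.3 Global representation

Fix $k\ge1$. For rational $M\ge0$, call $F$ *$M$-good* on a set if both $F+M|z|^2$ and $-F+M|z|^2$ are represented there in $\mathcal V_k$. On bounded sets this property persists when $M$ is increased.

**Lemma 3.6** *Let $F$ be continuously differentiable near a box $B$.*

*(a) If a hyperplane $z_i=\beta$ cuts $B$ into two boxes on which $F$ is $M$-good, then $F$ is $3M$-good on $B$.*

*(b) If every point of $B$ has a neighbourhood on which $F$ is $M$-good for some $M$, then $F$ is $M$-good on $B$ for some $M$.*

PROOF. (a) Write $z=(t,w)$, where $t=z_i$ ranges over $[\alpha,\gamma]$, and let $G=F+M|z|^2$. As a function of $t$, it is convex on either side of $\beta$ and continuously differentiable. It is therefore convex on $[\alpha,\gamma]$. Let $\Lambda$ be a rational bound for $|G_t|$ on $B$. We claim that, on $B$,

$$\min_{u\in[\alpha,\beta],\ u'\in[\beta,\gamma]}\big\{G(u,w)+G(u',w)+\Lambda|u+u'-\beta-t|\big\}=G(t,w)+G(\beta,w).\tag{4}$$

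Put $t'=u+u'-\beta$. Both $t'$ and $\beta$ lie in $[u,u']$, and their sum is $u+u'$. Convexity gives $G(u,w)+G(u',w)\ge G(t',w)+G(\beta,w)$. Also $G(t',w)+\Lambda|t'-t|\ge G(t,w)$. Equality holds for $u=\min\{t,\beta\}$ and $u'=\max\{t,\beta\}$, which proves (4).

The left side of (4) is represented in $\mathcal V_k$ on $B$. So are $-F(\beta,w)+M(\beta^2+|w|^2)$ and $2M(t^2-\beta^2)$. The sum of these three functions is $F+3M|z|^2$. The same argument applies to $-F$.

(b) By compactness, $F$ is $M$-good on every cell of a sufficiently fine grid, with a common $M$. Use (a) to merge the cells along the first coordinate, then along the second, and so on, increasing $M$ as needed. □

PROOF OF THEOREM 3.1. By Lemmas 3.3–3.5 and induction, $\mathcal V_k$ captures $\mathcal A_k$. At each point of $B$, both functions $\pm F+M|z|^2$ have positive definite Hessian for large $M$. Apply Lemma 3.6(b). □

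## 4 Complexity of three-stage decision problems

For three stages we give a reduction from the following problem. This section is not needed for Section 5.

**Definition 4.1** VOLUME COMPARISON. *Given semialgebraic sets $X,X'\subset[0,1]^d$, decide whether $\operatorname{Vol}(X)\le\operatorname{Vol}(X')$.*

A real *period* is an absolutely convergent integral of a rational function with rational coefficients over a semialgebraic set. Every such integral can be effectively rewritten as a difference of volumes of compact semialgebraic sets [25]. An algorithm for VOLUME COMPARISON would therefore decide equality of periods, as asked by Kontsevich and Zagier [14]. Their problem has been solved for one-dimensional integrals [22] and is open in general.

**Theorem 4.1** *From an instance of* VOLUME COMPARISON *one can compute a plain three-stage program with optimal value $\operatorname{Vol}(X)-\operatorname{Vol}(X')$.*

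PROOF. Up to a null set, $X$ and $X'$ are each a finite disjoint union of sets of the form $Z=\{p_1>0,\dots,p_r>0\}\subset(0,1)^d$, with rational polynomials $p_i$. By Lemma 3.1, it suffices to compute expressions in $\mathcal E_2$ for the constants $\pm\operatorname{Vol}(Z)$.

We first smooth the indicator of $Z$, using an identity that is also applied to periods in [3]. Let $p=p_1\cdots p_r$. By the theorems of Bernstein [4] and Kashiwara [13],

$$D(s)p^{s+1}=b(s)p^s$$

for some differential operator $D(s)$ in $x$, with coefficients polynomial in $(x,s)$, and some monic polynomial $b$ whose roots are negative rationals. The identity is linear in $D$, so $D$ can be taken rational. Such a pair can be found by enumeration.

For a polynomial $\varphi$ and large real $s$, integration by parts produces no boundary terms, since $\prod_i(p_i^+)^{s+1}$ is sufficiently smooth. With $D(s)^*$ the formal adjoint, this gives

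$$b(s)\int_Z\varphi\,p^s=\int_Z\big(D(s)^*\varphi\big)\,p^{s+1}.$$

Both sides are analytic for $s>0$ and continuous at $0$, so the equation holds for all $s\ge0$. Applying it with $s=0,1,2,3$ yields a rational polynomial $p_0$ such that $\operatorname{Vol}(Z)=\int_{[0,1]^d}G$, where

$$G(x)=\Phi(P(x)),\qquad P=(p_0,\dots,p_r),\qquad \Phi(y)=y_0\prod_{i=1}^r(y_i^+)^4 .$$

Next we represent $G$ near a point $a$, up to a quadratic. Put $z=(x,y)$, $z_0=(a,P(a))$ and

$$F(z)=\Phi(y)+\nabla\Phi(y)^T(P(x)-y)+M_1|P(x)-y|^2+M_2|x|^2.$$

Take an integer $M_1>\|\nabla^2\Phi(P(a))\|$. By Taylor's theorem, $F(z)\ge G(x)+M_2|x|^2$ near $z_0$, with equality when $y=P(x)$. Moreover $F_{yy}(z_0)=2M_1I-\nabla^2\Phi(P(a))\succ0$. Hence $\nabla^2F(z_0)\succ0$ for a large integer $M_2$.

The function $F$ is twice continuously differentiable, and it is a rational polynomial once the signs of $y_1,\dots,y_r$ are fixed. Choose a rational $\delta>0$ and a rational symmetric matrix $A$ with

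$$\|\nabla^2F(z_0)-A\|<\delta,\qquad A\succeq2\cdot3^r\delta I.$$

Cut a small box around $z_0$ by those hyperplanes $y_i=0$, $1\le i\le r$, that contain $z_0$. By Lemma 3.3, $F-\frac12z^TAz$ is $\delta$-good on each piece, with $k=1$. By Lemma 3.6(a) it is $3^r\delta$-good on the whole box. Adding the convex quadratic $\frac12z^TAz-3^r\delta|z|^2$ represents $F$ in $\mathcal V_1$. Minimizing over $y$ then represents $G+M_2|x|^2$ near $a$.

The same argument applies to $-G$. By Lemma 3.6(b), there are $v_\pm\in\mathcal V_1$ and a rational $M$ with $v_\pm=\pm G+M|x|^2$ on $[0,1]^d$. Functions in $\mathcal V_1$ are effectively semialgebraic, by the proof of Theorem 2.1. These identities can therefore be tested, and $v_\pm$ and $M$ can be found by enumeration. Finally, $E[v_\pm(\boldsymbol\xi)]-Md/3=\pm\operatorname{Vol}(Z)$. □

## 5 Undecidability of four-stage decision problems

### 5.1 The theta function

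A complex-valued function has level $k$ if its real and imaginary parts do, with each complex variable regarded as two real ones. By Lemma 3.2, functions of level $k$ are closed under arithmetic, composition and local inversion of nonsingular maps. The integral of a level 1 function over a unit cube has level 2.

The principal square root has level 1. The constant $\pi=\int_0^14\,ds/(1+s^2)$ has level 2, and so does the principal logarithm,

$$\log w=\int_0^1\frac{w-1}{1+s(w-1)}\,ds\qquad(w\notin(-\infty,0]).$$

By inversion, $\exp$ has level 2 near $0$, and then everywhere because $\exp w=\exp(w/n)^n$. Write $e(t)=\exp(2\pi it)$.

**Lemma 5.1** *For some rational $\rho\in(0,1)$, the function*

$$\Theta(\alpha,\beta)=\sum_{k\in\mathbb Z}\rho^{k^2}e(\alpha k^2+\beta k)$$

*has level 2 on $\mathbb R^2$.*

PROOF. For small $\eta>0$, let $\Omega$ be the set of $(x,m)\in\mathbb C^2$ with $|\operatorname{Re}x|<1+\eta$, $|\operatorname{Im}x|<\eta$ and $|m|<\eta$. On $\Omega$ put $R(x,m)=\sqrt{(1+x^2)^2-4mx^2}$ and

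$$U_1(x,m)=\int_0^x\frac{2\,ds}{R(s,m)},\quad U_2(x,m)=\int_0^x\frac{2R(s,m)\,ds}{(1+s^2)^2},\quad U_3(x,m)=\int_0^x\frac{2U_2(s,m)\,ds}{R(s,m)}.$$

For small $\eta$, the radicand has positive real part and $1+x^2\ne0$. Parametrizing the straight paths writes $U_1,U_2,U_3$ as integrals of level 1 functions over $[0,1]$ or $[0,1]^2$. They are thus holomorphic and of level 2.

For $x=\tan(\phi/2)$, the functions $U_1$ and $U_2$ are Legendre's elliptic integrals of the first and second kind, with amplitude $\phi$ and squared modulus $m$. The complete integrals and the nome are

$$K(m)=U_1(1,m),\qquad K^*(m)=\int_0^1\frac{2\,ds}{\sqrt{(1-s^2)^2+4ms^2}},\qquad q(m)=\exp\Big(-\pi\frac{K^*(m)}{K(m)}\Big).$$

Since $K(0)=\pi/2$, we may assume $\operatorname{Re}K>0$. The radicand in $K^*$ avoids $(-\infty,0]$ whenever $m$ does. Hence $q$ has level 2 on the disc $|m|<\eta$ slit along $(-\infty,0]$.

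Let $\theta(v,q)=\sum_{k\in\mathbb Z}(-1)^kq^{k^2}\exp(2ikv)$ be Jacobi's fourth theta function. We use three classical facts [18, §§19.5, 20.9, 22.16]. First, $q$ extends holomorphically to a neighbourhood of $0$, with $q(m)=m/16+O(m^2)$. The other two hold for real $x$ and $0<m<1$, with $u=U_1(x,m)$:

$$\theta(0,q)^2=\frac{2K}{\pi}\sqrt{1-m},\qquad \frac{d}{du}\log\theta\Big(\frac{\pi u}{2K},q\Big)=U_2(x,m)-\frac{U_2(1,m)}{K}\,u.$$

Here $\theta$ is positive. Define $\Psi(x,m)=\big(\pi U_1(x,m)/(2K(m)),\ q(m)\big)$. Integrating the last identity gives

$$\theta(\Psi(x,m))=\Big(\frac{2K}{\pi}\Big)^{1/2}(1-m)^{1/4}\exp\Big(U_3(x,m)-\frac{U_2(1,m)\,U_1(x,m)^2}{2K}\Big).\tag{5}$$

Shrink $\eta$ so that $|q|<1$, $q'\ne0$ and $\operatorname{Re}(q(m)/m)>0$ for $|m|<\eta$. By analytic continuation, (5) holds throughout $\Omega$. Its right side has level 2.

The Jacobian determinant of $\Psi$ is $\pi q'/(KR)\ne0$, so $\Psi(\Omega)$ is open. Since $\Psi(x,0)=(2\arctan x,0)$, this image contains $[-\frac\pi2,\frac\pi2]\times\{0\}$. Choose a rational $\rho\in(0,1)$ such that it contains $[-\frac\pi2,\frac\pi2]\times\{|q|\le\rho\}$.

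The function $\Theta$ is invariant under translation by $(0,1)$. It is also invariant under translation by $(\frac12,\frac12)$, because $k^2+k$ is even. It therefore suffices to consider points with $|\alpha|\le\frac14$ and $0\le\beta\le1$. We have

$$\Theta(\alpha,\beta)=\theta\big(\pi(\beta-\tfrac12),\ \rho\,e(\alpha)\big),$$

and the argument of $\theta$ equals $\Psi(x,m)$ for some $(x,m)\in\Omega$. Here $q(m)\ne0$ and $\operatorname{Re}q(m)\ge0$. As $\operatorname{Re}(q(m)/m)>0$, it follows that $m\notin(-\infty,0]$. Thus $\Psi$ has level 2 near $(x,m)$, and so does its local inverse. Composing the right side of (5) with this inverse proves the lemma. □

### 5.2 The reduction

Our reduction is from the following problem. We use a standard numbering of Turing machines by the integers $N\ge2$.

**Definition 5.1** HALTING SEPARATION. *Let $A$ and $B$ be the sets of $N$ such that machine $N$, on empty input, halts with output $0$ and $1$, respectively. Given $N$, answer yes if $N\in A$ and no if $N\in B$. For any other $N$, give either answer.*

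No algorithm that always halts solves this problem. Moreover, $A$ and $B$ are both many-one complete among the recursively enumerable sets [20].

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], every recursively enumerable set of integers is the projection on the first coordinate of the integer zeros of an integer polynomial. Apply this to $A$. Introduce an unknown for each intermediate result in the evaluation of the polynomial, and replace each product $u=vw$ by the equations $s=v+w$ and $2u=s^2-v^2-w^2$. We obtain vectors $a_j,b_j,c\in\mathbb Z^m$ such that the set

$$Z_A=\Big\{k\in\mathbb Z^n\ \Big|\ \sum_{j=1}^n(a_jk_j^2+b_jk_j)=c\Big\}$$

has projection $A$ on the coordinate $k_1$. Define $Z_B$ in the same way.

The next lemma stores all instances of HALTING SEPARATION in the values of one function.

**Lemma 5.2** *There are a function $F(x,t)$, of level 2 near a cube $[0,1]^{1+d}$, and a computable sequence of rationals $r_N$ with the following property. If $f(x)=\int_{[0,1]^d}F(x,t)\,dt$, then $f(1/N)-r_N$ is positive for $N\in A$, negative for $N\in B$, and zero for all other $N\ge2$.*

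PROOF. For $-1<x<\frac32$ and complex $u,v$ of modulus less than $\frac13$, let

$$\Gamma(x,u,v)=\frac1{1+xv}\exp\Big(\int_0^1\frac{u+v}{1+sx(u+v)}\,ds\Big).$$

This function has level 2, including at $x=0$. At $x=1/N$ the binomial theorem gives

$$\Gamma(1/N,u,v)=\frac{(1+(u+v)/N)^N}{1+v/N}=\sum_{p,l\ge0}\binom Np\binom{N-p-1}{l}\frac{u^pv^l}{N^{p+l}}.\tag{6}$$

For $t\in\mathbb R^m$ and $\sigma,\tau\in\mathbb R$, define

$$F_A(x,t,\sigma,\tau)=\operatorname{Re}\Big[e(-c^Tt)\ \Gamma\Big(x,\frac{e(-\sigma)}4,\frac{e(-\tau)}4\Big)\prod_{j=1}^n\Theta\big(a_j^Tt+2\tau,\ b_j^Tt+\delta_{j1}\sigma\big)\Big],$$

where $\delta_{j1}$ is the Kronecker symbol. By Lemma 5.1, $F_A$ has level 2. Let $f_A(x)$ be its integral over $(t,\sigma,\tau)\in[0,1]^{m+2}$.

Set $x=1/N$, and insert (6) and the series for $\Theta$. These series converge absolutely and uniformly on the cube. The term indexed by $(k,p,l)$ is a constant multiple of

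$$e\Big(t^T\Big(\sum_j(a_jk_j^2+b_jk_j)-c\Big)+\sigma(k_1-p)+\tau(2|k|^2-l)\Big).$$

Its integral vanishes unless $k\in Z_A$, $p=k_1$ and $l=2|k|^2$. Hence

$$f_A(1/N)=\sum_{k\in Z_A}\frac{\rho^{|k|^2}}{(4N)^{k_1+2|k|^2}}\binom N{k_1}\binom{N-k_1-1}{2|k|^2}.$$

The terms fall into three groups.

- If $k_1>N$, the first binomial coefficient is zero.
- If $k_1<N$, the second is zero unless $2|k|^2<N$. These terms add up to a rational number $r_N^A$, which can be computed by a finite search.
- If $k_1=N$, the coefficients are $\binom NN=1$ and $\binom{-1}{2|k|^2}=1$, so the term is positive.

The third group is nonempty exactly when $N\in A$. Thus $f_A(1/N)-r_N^A$ is positive for $N\in A$ and zero otherwise.

Repeat the construction for $B$, adding unused integration variables to make the dimensions equal. Since $A$ and $B$ are disjoint, $F=F_A-F_B$ and $r_N=r_N^A-r_N^B$ have the required properties. □

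**Theorem 5.1** *There is a plain four-stage program, with a single first-stage variable $x\in[0,1]$, for which the following problem is $\Pi_1$-complete and hence undecidable: given rationals $x\in[0,1]$ and $r$, is $Q(x)\le r$? The same holds for the questions $Q(x)\ge r$ and $Q(x)=r$.*

PROOF. Take $F$ from Lemma 5.2. By Theorem 3.1, there are $v\in\mathcal V_2$ and a rational $M$ such that $v(x,t)=F(x,t)+M(x^2+|t|^2)$ on $[0,1]^{1+d}$. The function $Q(x)=E[v(x,\boldsymbol\xi)]-Md/3$ lies in $\mathcal E_3$ and satisfies

$$Q(x)=f(x)+Mx^2\qquad(0\le x\le1).$$

By Lemma 3.1 it is the expected value function of a plain four-stage program. This program and the numbers $M$ and $\rho$ do not depend on $N$. They are constants of the reduction, so the compactness arguments that produced them need not be effective.

Put $R_N=r_N+M/N^2$, a computable rational. By Lemma 5.2,

$$Q(1/N)\le R_N\iff N\notin A,\qquad Q(1/N)\ge R_N\iff N\notin B.$$

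Equality holds exactly when $N\notin A\cup B$, and $A\cup B$ is also a complete recursively enumerable set. All three questions are therefore $\Pi_1$-hard. They lie in $\Pi_1$ because, by Lemma 3.1, a strict inequality between $Q(x)$ and $r$ can be certified by a finite computation. □

Adding the first-stage constraint $x=1/N$ shows that the optimal value of a plain four-stage program cannot be compared algorithmically with a given rational. Only one right-hand side entry and the threshold vary between the instances. Idle stages extend the result to every $S\ge4$.

An optimal decision might conceivably be found without evaluating the objective. The next theorem excludes this as well. Part (b) makes the objective linear by scaling, as in [6] and [9].

**Theorem 5.2** *(a) There is a plain four-stage program with expected value function $\tilde Q$ for which it is undecidable, given rationals $c$ and $\bar x$, whether $\bar x$ solves $\min\{-cx+\tilde Q(x)\mid0\le x\le1\}$.*

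*(b) Allow the independent uniform parameters to appear in the matrices $\mathbf T_t$ instead of the right-hand sides. There is a computable sequence of four-stage programs of fixed dimensions, with a first-stage variable $\lambda\in[0,1]$, for which no algorithm always returns a rational at distance less than $1/2$ from an optimal $\lambda$. If an algorithm does so whenever the optimal $\lambda$ is unique, its running time on those instances has no computable bound.*

PROOF. (a) The function $(x,s,t)\mapsto xF(sx,t)$ has level 2 near $[0,1]^{2+d}$. Applying the construction of Theorem 5.1 to it gives

$$\tilde Q(x)=\int_0^xf(s)\,ds+\tilde Mx^2\qquad(0\le x\le1),$$

with $\tilde M$ rational. Let $c=r_N+2\tilde M/N$. The objective is convex, and its derivative at the interior point $1/N$ is $f(1/N)-r_N$. Thus $1/N$ is optimal if and only if $N\notin A\cup B$.

(b) Start from the program of Theorem 5.1 with the constraint $x=1/N$. Introduce a first-stage variable $\lambda\in[0,1]$ with cost $-R_N$, and copy it from stage to stage. Multiply all the original right-hand sides and upper bounds by $\lambda$, writing the new bounds as equations with slack variables. Each random parameter now occurs once, as a coefficient of the previous stage's copy of $\lambda$.

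For $\lambda>0$, the feasible policies are exactly $\lambda$ times the original ones. For $\lambda=0$, all variables vanish. The objective is therefore $\lambda(Q(1/N)-R_N)$. Its unique minimizer is $0$ for $N\in A$ and $1$ for $N\in B$. Comparing the algorithm's output with $1/2$ would solve HALTING SEPARATION.

For the last claim, suppose there were a computable bound. Stop the algorithm when it exceeds that bound, and answer arbitrarily in that case. This would again solve HALTING SEPARATION. □

## 6 Postlude

For plain programs, exact solution is possible with two stages and impossible with four. The three-stage case remains open, and by Theorem 4.1 a positive answer would settle the equality problem for periods. We have not estimated the size of the program in Theorem 5.1. Our proofs also use the uniform distribution, and they do not cover normally distributed parameters.

Forcier, Gaubert and Leclère [10] study multi-stage problems with general random costs and finitely supported constraint data. They show that the cost distributions can be replaced by finitely many scenarios without any error. For uniform right-hand sides, Theorem 5.1 rules out every effective exact reformulation as a decidable problem, such as a linear or semidefinite program with algebraic data.

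Approximation methods, including the sampling methods analysed by Shapiro and Nemirovski [23], are consistent with our results. The value $Q(x)$ in Theorem 5.1 can be computed to any accuracy. However, the nonzero differences $|Q(1/N)-R_N|$ have no positive computable lower bound as a function of $N$, since such a bound would decide equality. In deterministic linear programming, a sufficiently accurate approximation can be rounded to the exact answer. With four stages and continuous distributions, one cannot compute how much accuracy is sufficient.
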